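# AN INCREMENT FORMULA AND THE CONVERGENCE OF TWO OPTIMAL CONTROL ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A bounded sequence of controls produced by a descent algorithm need not have a subsequence converging in $L_2$. It always has accumulation points among relaxed controls, and one would like these to satisfy the optimality condition on which the algorithm is built. Williamson and Polak [13] proved this for two algorithms. Their main result (Theorem 11 of [13]) concerns the Pironneau–Polak dual method of centers [5]. Their Theorem 6 concerns the Mayne–Polak strong variations algorithm [4].

The proof of Theorem 11 in [13] carries out the line search at the relaxed limit and then transfers the step to nearby iterates. This requires a perturbed relaxed equation, a variational equation for it, three estimates whose calculations are not reproduced there, and continuity of the line search test in the relaxed topology. The proof of Theorem 6 imports its descent estimate from [4].

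This paper gives a short, complete proof of both theorems, in which no relaxed control is ever perturbed. One integration by parts expresses the change in a cost or constraint through Taylor remainders of functions of finitely many variables. These remainders are uniformly small along a bounded sequence, which forces the quantity in the stopping test to tend to zero. That quantity is built from finitely many integrals, and these pass to the relaxed limit.

We assume that the data and their first derivatives in the state are continuous, and that the dynamics are Lipschitz and of linear growth in the state. For the strong variations algorithm the initial state is fixed and the only constraint is a compact control set. For the dual method we require continuous first derivatives in the control and, as in [13], a feasible start and bounded iterates. The second derivatives and the strictly feasible point assumed in [13] are not needed.

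The ingredients have earlier sources. The compactness lemma is due to Young [14] and Warga [12], and the increment formula goes back to Rozonoer [9]. The idea of driving an optimality function to zero without reference to accumulation points is found in Polak and Wardi [7] and in [6]. The closest precedent for the order of our argument is Pytlak and Vinter [8], who obtain such a limit, and also optimality conditions at relaxed accumulation points, for a different algorithm. Later descent analyses include [10, 11] and, in finite dimensions, [3]; these assume Lipschitz derivatives.

To apply that approach to the dual method, one needs a uniform expansion of the cost and constraints. The standard derivation [6, Sec. 5.6] linearizes the state equation, estimates the linearization error, and converts the derivative to adjoint form. Our simplification is to omit this theory as well. Neither the state nor the costate is differentiated with respect to the control, and no estimate compares the gradients at two different controls. Apart from elementary analysis and the basic theory of differential equations, we use only two facts about measures, stated in Section 2.

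Sections 2 and 3 contain three lemmas common to both algorithms. Sections 4 and 5, which are independent of each other, each add one lemma and deduce the corresponding theorem. The main result is Theorem 2.

## 2. Compactness of Bounded Sequences of Processes

Let $T=[0,1]$. An *ordinary control* is a bounded measurable function $u:T\to R^m$. Together with an initial state $\xi\in R^n$, it determines a state $x$ by

$$\dot x=f(x,u(t),t),\qquad x(0)=\xi. \tag{1}$$

The problem is to minimize

$$g_0=\int_0^1L(x(t),u(t),t)\,dt+h_0(x(1)) \tag{2}$$

subject to

$$g_j=h_j(x(1))\le0\quad(1\le j\le p),\qquad g_j=h_j(\xi)\le0\quad(p<j\le p+q), \tag{3}$$

and, in Section 4, to a constraint $u(t)\in U$. The following two assumptions, those of [13], are in force throughout.

**Assumption 1:** $f$, $L$, $\partial f/\partial x$ and $\partial L/\partial x$ are continuous on $R^n\times R^m\times T$, and each $h_j$ is continuously differentiable.

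**Assumption 2:** To each compact $U\subset R^m$ there corresponds an $M$ such that, for all $x,x'\in R^n$, $w\in U$ and $t\in T$,

$$|f(x,w,t)|\le M(|x|+1),\qquad |f(x,w,t)-f(x',w,t)|\le M|x-x'|.$$

**Definition 1:** A *relaxed control* is a measurable family $v(t)$, $t\in T$, of probability measures carried by one compact subset of $R^m$. For continuous $G$ we write

$$G_r(y,v(t),t)=\int G(y,w,t)\,v(t)(dw).$$

An ordinary control is identified with the family of point masses at $u(t)$, and controls which agree almost everywhere are identified. For a relaxed control, $f_r$ and $L_r$ replace $f$ and $L$ in (1) and (2).

**Definition 2:** For $0\le j\le p$, let

$$H_j(x,w,\lambda,t)=\langle\lambda,f(x,w,t)\rangle+\delta_{j0}L(x,w,t).$$

Put $y=(x,\lambda_0,\dots,\lambda_p)$, and let $F(y,w,t)$ be the continuous map whose blocks are $f(x,w,t)$ and $-\nabla_xH_j(x,w,\lambda_j,t)$, $0\le j\le p$. A *process* is a triple $z=(\xi,v,y)$ in which $y$ is absolutely continuous and

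$$\dot y=F_r(y,v(t),t)\ \text{ a.e.},\qquad x(0)=\xi,\qquad \lambda_j(1)=\nabla h_j(x(1)). \tag{4}$$

Each pair $(\xi,v)$ determines exactly one process. Indeed, $f_r$ inherits the bounds of Assumption 2, and once $x$ is known the equations for the $\lambda_j$ are linear with bounded coefficients. We write $g_j(z)$ for the values in (2) and (3).

**Definition 3:** Processes $z^i=(\xi^i,v^i,y^i)$ *converge* to a triple $\bar z=(\bar\xi,\bar v,\bar y)$, with $\bar v$ a relaxed control, if $\xi^i\to\bar\xi$, $y^i\to\bar y$ uniformly, and

$$\int_JG_r(v^i(t),t)\,dt\to\int_JG_r(\bar v(t),t)\,dt \tag{5}$$

for every continuous $G(w,t)$ and every interval $J\subset T$. An *accumulation point* is the limit of a subsequence. A sequence of processes is *bounded* if its controls $u^i$ are ordinary and there are compact sets $C$ and $U$ with $\xi^i\in C$ and $u^i(t)\in U$ for all $i$ and $t$.

This is the convergence used in [13]. We shall need two standard facts.

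(M1) Every sequence of Borel probability measures on a compact metric space has a weakly convergent subsequence. Along it, the integrals of a bounded Borel function converge to its integral under the limit measure, provided that its discontinuities form a null set for that measure [1].

(M2) If $U\subset R^m$ is compact, a Borel probability measure on $T\times U$ whose first marginal is Lebesgue measure has the form $v(t)(dw)\,dt$, with $v$ a measurable family of probability measures on $U$ [2].

**Lemma 1:** Let $\{z^i\}$ be a bounded sequence of processes.

(a) The $y^i$ are uniformly bounded, and $\{z^i\}$ has an accumulation point.

(b) Suppose a subsequence converges to $\bar z$. Then along it, for every continuous $G$ and every interval $J\subset T$,

$$\int_JG(y^i(t),u^i(t),t)\,dt\to\int_JG_r(\bar y(t),\bar v(t),t)\,dt. \tag{6}$$

Moreover, $\bar z$ is a process and $\bar v$ is carried by $U$.

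**Proof:** (a) Gronwall's inequality bounds the $x^i$, and then the $\lambda_j^i$. By (4), the $\dot y^i$ are bounded too, so the Arzelà–Ascoli theorem gives a subsequence on which $y^i$ converges uniformly. In particular, $\xi^i=x^i(0)$ converges on it.

Let $\pi^i$ be the image of Lebesgue measure under $t\mapsto(t,u^i(t))$. By (M1), a further subsequence of these measures converges weakly. The limit has Lebesgue measure as its first marginal, so by (M2) it equals $\bar v(t)(dw)\,dt$. The function $1_J(t)G(w,t)$ can be discontinuous only when $t$ is an endpoint of $J$, so (M1) gives (5).

(b) Since $G$ is uniformly continuous on compact sets, replacing $y^i$ by $\bar y$ on the left of (6) makes an error which tends to zero. Now apply (5) to $G(\bar y(t),w,t)$. This proves (6).

The choice $G=F$, $J=[0,t]$ gives the differential equation in (4) in integral form, and the boundary conditions pass to the limit. The choice $G=\operatorname{dist}(w,U)$ shows that $\bar v$ is carried by $U$. ∎

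## 3. An Increment Formula and a Step Size Lemma

The next lemma is our only means of comparing two controls. We omit the argument $t$ where no confusion can result.

**Lemma 2:** Let $z,z'$ be processes with ordinary controls $u,u'$ taking values in a compact set $U$. Let $M$ be as in Assumption 2, and put $\eta=x'-x$. Then

$$\max_T|\eta|\le e^M\Big(|\xi'-\xi|+\int_0^1|f(x,u')-f(x,u)|\,dt\Big). \tag{7}$$

For $0\le j\le p$, with $\lambda_j$ the costate of $z$,

$$g_j(z')-g_j(z)=\langle\lambda_j(0),\xi'-\xi\rangle+B_j+\int_0^1D_j\,dt, \tag{8}$$

where

$$B_j=h_j(x'(1))-h_j(x(1))-\langle\nabla h_j(x(1)),\eta(1)\rangle,$$

$$D_j=H_j(x',u',\lambda_j)-H_j(x,u,\lambda_j)-\langle\nabla_xH_j(x,u,\lambda_j),\eta\rangle.$$

**Proof:** We have $|\dot\eta|\le M|\eta|+|f(x,u')-f(x,u)|$, so (7) follows from Gronwall's inequality. By (4),

$$D_j=\delta_{j0}\big(L(x',u')-L(x,u)\big)+\frac d{dt}\langle\lambda_j,\eta\rangle.$$

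Integrating and using $\lambda_j(1)=\nabla h_j(x(1))$ gives (8). ∎

**Notation:** From now on $s\in(0,1]$ is a trial step size. The symbols $O(s)$ and $o(s)$ denote quantities bounded in norm by $Ks$ and by $s\,\varepsilon(s)$, respectively, where $\varepsilon(s)\to0$ as $s\to0$. *The constant $K$ and the function $\varepsilon$ do not depend on the iteration number $i$, on $t$, or on any choice left open by the algorithm.*

We use Taylor's formula in the following form. Let $P(a,\tau)$ and $\nabla_aP(a,\tau)$ be continuous, where $a$ is a vector and $\tau$ ranges over a compact set. If $a$ stays bounded and $e=O(s)$, then

$$P(a+e,\tau)-P(a,\tau)=\langle\nabla_aP(a,\tau),e\rangle+o(s). \tag{9}$$

This follows from the mean value theorem and the uniform continuity of $\nabla_aP$ on compact sets.

The last general lemma is the familiar sufficient descent argument (compare [6, 7]).

**Lemma 3:** For $i=0,1,\dots$, let $\theta_i<0$ and $s_i\ge0$, and let $\rho_i$ be real functions on $(0,1]$ with

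$$\rho_i(s)\le s\theta_i+o(s). \tag{10}$$

Let $\{c_i\}$ be bounded below, and let $\beta\in(0,1]$. Suppose that

(i) $c_{i+1}-c_i\le s_i\theta_i/2$;

(ii) $s_i\ge\beta\sigma$ whenever $\sigma\in(0,1]$ is such that $\rho_i(s)\le s\theta_i/2$ for all $s\in(0,\sigma]$.

Then $\theta_i\to0$.

**Proof:** Given $\delta>0$, choose $\sigma\in(0,1]$ so that the remainder in (10) is at most $\delta s/2$ for all $s\le\sigma$ and all $i$. If $\theta_i\le-\delta$, then $\rho_i(s)\le s\theta_i/2$ on $(0,\sigma]$. Hence $s_i\ge\beta\sigma$ and $c_{i+1}\le c_i-\beta\sigma\delta/2$. Since $\{c_i\}$ is nonincreasing and bounded below, this can happen for only finitely many $i$. ∎

## 4. The Strong Variations Algorithm

In this section $p=q=0$, the initial state is fixed at $\xi_0$, and controls take values in a given compact set $U$. Define

$$\Gamma(y,w,t)=\min_{w'\in U}H_0(x,w',\lambda_0,t)-H_0(x,w,\lambda_0,t),\qquad \theta(z)=\int_0^1\Gamma_r(y,v(t),t)\,dt.$$

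The function $\Gamma$ is continuous, and it is nonpositive for $w\in U$.

**Definition 4:** For this problem, a process $z$ with $\xi=\xi_0$ and $v$ carried by $U$ is *desirable* if $\theta(z)=0$. This is the relaxed minimum principle in integral form.

**Algorithm 1** (Mayne and Polak [4]):

*Step 0:* Choose a process $z^0$ with initial state $\xi_0$ and an ordinary control with values in $U$. Set $i=0$.

*Step 1:* Put $\gamma_i(t)=\Gamma(y^i(t),u^i(t),t)$ and $\theta_i=\int_0^1\gamma_i\,dt$. If $\theta_i=0$, stop.

*Step 2:* Let $E=\{t:\gamma_i(t)\le\theta_i\}$. For $s\in[0,1]$, choose a set $I_s\subset T$ of measure $s$, with $I_s\subset E$ if $s\le\operatorname{meas}E$ and $I_s\supset E$ otherwise. Let $u^i_s$ be an ordinary control which equals $u^i$ off $I_s$ and minimizes $H_0(x^i(t),\cdot,\lambda_0^i(t),t)$ over $U$ for $t\in I_s$. Let $z^i_s$ be its process, and put $\rho_i(s)=g_0(z_s^i)-g_0(z^i)$.

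*Step 3:* Take the largest $s_i\in[0,1]$ such that $\rho_i(s)\le s\theta_i/2$ for all $s\in[0,s_i]$. Set $z^{i+1}=z^i_{s_i}$, increase $i$ by one, and return to Step 1.

**Remark:** In [13] the sets $I_s$ are also required to be filled from left to right. The proof below applies with or without this requirement, and to every choice of minimizers.

Any sequence constructed by Algorithm 1 is bounded, because $\xi_0$ is fixed and $U$ is compact.

**Lemma 4:** Along such a sequence, $\rho_i(s)\le s\theta_i+o(s)$.

**Proof:** Apply Lemma 2 with $z=z^i$ and $z'=z_s^i$. By Lemma 1(a), the integrand in (7) is uniformly bounded, and it vanishes off $I_s$. Thus $\eta=O(s)$, and (9) gives $B_0=o(s)$.

Off $I_s$ the two controls agree, so $D_0=o(s)$ by (9). On $I_s$ we have $D_0=\gamma_i+O(s)$, because $\nabla_xH_0$ is bounded on bounded sets. Since $I_s$ has measure $s$, (8) becomes

$$\rho_i(s)=\int_{I_s}\gamma_i\,dt+o(s).$$

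If $I_s\subset E$, the integral is at most $s\theta_i$. If $I_s\supset E$, then $\gamma_i>\theta_i$ off $I_s$, so the integral is at most $\theta_i-(1-s)\theta_i=s\theta_i$. ∎

**Theorem 1** (Theorem 6 of [13]): Let Assumptions 1 and 2 hold, and let $\{z^i\}$ be constructed by Algorithm 1. If the sequence is finite, its last element is desirable. If it is infinite, then $\theta_i\to0$, there is at least one accumulation point, and every accumulation point is desirable.

**Proof:** The finite case is the stopping test. In the infinite case, the costs $c_i=g_0(z^i)$ are bounded by Lemma 1(a). Lemma 4 gives (10), and Step 3 gives (i) and (ii) of Lemma 3 with $\beta=1$. Hence $\theta_i\to0$.

By Lemma 1, accumulation points exist, and each is a process $\bar z$ with initial state $\xi_0$ and control carried by $U$. Taking $G=\Gamma$ in (6) gives $\theta(\bar z)=0$. ∎

## 5. The Dual Method of Centers

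We now restore the constraints (3), leave $\xi$ free, and drop the control constraint. The restriction $h_0\equiv0$ made in [13] is unnecessary.

**Assumption 3:** $\partial f/\partial u$ and $\partial L/\partial u$ exist and are continuous on $R^n\times R^m\times T$.

**Definition 5:** For a process $z$, let $\nabla g_j(z)$ be the following pair, consisting of a vector and a function of $(t,w)$:

$$\nabla g_j(z)=\begin{cases}\big(\lambda_j(0),\ \nabla_uH_j(x(t),w,\lambda_j(t),t)\big),&0\le j\le p,\\[2pt]\big(\nabla h_j(\xi),\ 0\big),&p<j\le p+q.\end{cases}$$

Such pairs are given the scalar product

$$\langle(a,e),(a',e')\rangle_z=\langle a,a'\rangle+\int_0^1\!\!\int\langle e(t,w),e'(t,w)\rangle\,v(t)(dw)\,dt,$$

with associated seminorm $|\cdot|_z$. For an ordinary control we substitute $w=u(t)$, and this becomes the scalar product of $R^n\times L_2^m$.

**Definition 6:** Let $\Sigma$ be the simplex of vectors $\mu=(\mu_0,\dots,\mu_{p+q})\ge0$ with $\sum_j\mu_j=1$. For this problem, a process $z$ is *desirable* if it is feasible, that is, satisfies (3), and some $\mu\in\Sigma$ satisfies the F. John conditions

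$$\mu_jg_j(z)=0\quad(1\le j\le p+q),\qquad\Big|\sum_{j=0}^{p+q}\mu_j\nabla g_j(z)\Big|_z=0. \tag{11}$$

This is Definition 11 of [13]. It involves $z$ only through the vector and the Gram matrix

$$b(z)=(0,g_1(z),\dots,g_{p+q}(z)),\qquad Q_{jk}(z)=\langle\nabla g_j(z),\nabla g_k(z)\rangle_z.$$

Put

$$\psi(\mu,z)=\langle\mu,b(z)\rangle-\tfrac12\langle\mu,Q(z)\mu\rangle. \tag{12}$$

If $z$ is feasible and $\mu\in\Sigma$, both terms in (12) are nonpositive, and they both vanish exactly when (11) holds. Therefore

$$\text{a feasible process }z\text{ is desirable if and only if }\psi(\mu,z)=0\text{ for some }\mu\in\Sigma. \tag{13}$$

**Algorithm 2** (Pironneau and Polak [5]), with parameter $\beta\in(0,1)$:

*Step 0:* Choose a feasible process $z^0$ with an ordinary control. Set $i=0$.

*Step 1:* Let $\mu^i$ maximize $\psi(\cdot,z^i)$ over $\Sigma$, and put $\phi_i=\psi(\mu^i,z^i)$. If $\phi_i=0$, stop.

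*Step 2:* Put $d^i=(\omega^i,\nu^i)=-\sum_j\mu^i_j\nabla g_j(z^i)$, evaluated at $w=u^i(t)$. Let $z_s^i$ be the process determined by $(\xi^i+s\omega^i,\ u^i+s\nu^i)$, and put

$$\rho_i(s)=\max\{g_0(z_s^i)-g_0(z^i),\ g_1(z_s^i),\dots,g_{p+q}(z_s^i)\}. \tag{14}$$

*Step 3:* Let $s_i$ be the largest of $1,\beta,\beta^2,\dots$ for which $\rho_i(s_i)\le s_i\phi_i/2$. Set $z^{i+1}=z^i_{s_i}$, increase $i$ by one, and return to Step 1.

By induction, every $z^i$ is feasible and every $\phi_i$ is nonpositive.

**Lemma 5:** Along a bounded sequence constructed by Algorithm 2, finite or infinite,

$$\rho_i(s)\le s\phi_i+o(s).$$

**Proof:** We drop the index $i$. By Lemma 1(a) and Assumption 3, $\omega$ and $\nu(t)$ are bounded independently of $i$ and $t$. All trial controls $u+s\nu$ therefore take values in one closed ball.

Apply Lemma 2 with $z'=z_s$, taking this ball as $U$. Since $\partial f/\partial u$ is bounded on bounded sets, (7) gives $\eta=O(s)$. Now use (9) for $h_j$, and for $H_j$ with $a=(x,u)$ and $e=(\eta,s\nu)$. We obtain

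$$B_j=o(s),\qquad D_j=s\langle\nabla_uH_j(x,u,\lambda_j),\nu\rangle+o(s).$$

For $j\le p$, (8) thus reads

$$g_j(z_s)-g_j(z)=s\langle\nabla g_j(z),d\rangle_z+o(s)=-s(Q\mu)_j+o(s). \tag{15}$$

For $j>p$, (15) is simply (9) applied to $h_j$.

Next, as in [5], we use the optimality of $\mu$. The derivative of $\psi(\cdot,z)$ at $\mu$ toward the $j$-th vertex of $\Sigma$ is nonpositive. Hence

$$b_j-(Q\mu)_j\le\langle\mu,b\rangle-\langle\mu,Q\mu\rangle\le\phi. \tag{16}$$

For every $j$, including $j=0$, the corresponding entry in (14) equals $b_j+g_j(z_s)-g_j(z)$. Also $b_j\le sb_j$, because $b_j\le0$ and $s\le1$. By (15) and (16), that entry is at most

$$s\big(b_j-(Q\mu)_j\big)+o(s)\le s\phi+o(s).\qquad∎$$

Finitely many iterates always form a bounded sequence, so Lemma 5 also shows that the search in Step 3 terminates. We can now prove the main result.

**Theorem 2** (Theorem 11 of [13], under weaker assumptions): Let Assumptions 1–3 hold, and let $\{z^i\}$ be constructed by Algorithm 2. Suppose there are compact sets $C\subset R^n$ and $U\subset R^m$ with $\xi^i\in C$ and $u^i(t)\in U$ for all $i$ and $t$. If the sequence is finite, its last element is desirable. If it is infinite, then $\phi_i\to0$, there is at least one accumulation point, and every accumulation point is desirable.

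**Proof:** The finite case follows from (13).

In the infinite case, apply Lemma 3 with $\theta_i=\phi_i$ and $c_i=g_0(z^i)$. The costs are bounded by Lemma 1(a), and (10) is Lemma 5. Condition (i) follows from Step 3. So does (ii), since for $\sigma\in(0,1]$ the interval $(\beta\sigma,\sigma]$ contains one of $1,\beta,\beta^2,\dots$. Hence $\phi_i\to0$.

By Lemma 1, accumulation points exist and are processes. Let a subsequence converge to $\bar z$, and refine it so that $\mu^i\to\bar\mu\in\Sigma$. Each entry of $b(z)$ and $Q(z)$ is a continuous function of $(y(0),y(1))$, plus possibly an integral of the kind in (6). Along the subsequence, therefore, $b(z^i)\to b(\bar z)$ and $Q(z^i)\to Q(\bar z)$. It follows that

$$b(\bar z)\le0,\qquad\psi(\bar\mu,\bar z)=\lim\phi_i=0.$$

By (13), $\bar z$ is desirable. ∎

## Conclusion

Both convergence theorems follow from the identity (8), a step size argument, and one passage to the limit. Relaxed controls enter the proofs only in that last step, so no calculus of relaxed variations is needed. As in [13], the conclusions are necessary conditions and do not assert optimality, and for the dual method boundedness of the iterates remains a hypothesis.
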